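# On the Exact Convergence Rate of the Concave-Convex Procedure for Piecewise Linear-Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yen, Peng, Wang and Lin showed that the Concave-Convex Procedure (CCCP) converges linearly on $u-v$ when $u$ is a strictly convex quadratic plus a polyhedral function and $v$ is piecewise linear. We prove linear convergence, with an explicit and sharp rate, for every pair of convex piecewise linear-quadratic functions whose difference is bounded below. Neither function needs to be strictly convex or differentiable, and we assume no boundedness of the iterates and no nondegeneracy.

Let $\rho\in(0,1)$ bound those generalized eigenvalues of the two Hessians, on the cells of the problem, that are below one. Within a fixed distance of its limit, the objective gap shrinks by the factor $\rho^2$ at every step, whichever subgradients and subproblem solutions are chosen. If least-norm solutions are chosen, the iterates converge to a stationary point, and their error is eventually an exact sum of at most $n$ geometric sequences. The rate comes from viewing one CCCP step as a path of minimizers.

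## 1 Introduction

The Concave-Convex Procedure [2], also known as the DC algorithm [3], addresses the d.c. (difference of convex) program

$$\min_{x\in\mathbb R^n}\ f(x)=u(x)-v(x), \tag{1}$$

where $u,v$ are convex and the constraints are included in $u$ by setting $u=+\infty$ at infeasible points. One iteration is

$$y^t\in\partial v(x^t),\qquad x^{t+1}\in S(y^t):=\operatorname*{argmin}_x\ \{u(x)-\langle y^t,x\rangle\}. \tag{2}$$

We call $x$ *stationary* if $\partial u(x)\cap\partial v(x)\ne\emptyset$, which is the usual criticality condition of d.c. programming.

In many learning problems both functions are piecewise linear-quadratic (PLQ). For ramp-loss, transductive and latent SVMs [6, 7], $v$ is piecewise linear. For a truncated squared loss, $v$ has both kinks and curvature. For sparse models without a ridge term, $u$ is typically not strictly convex.

Global convergence of (2) is studied in [3, 4]. For smooth unconstrained problems, Salakhutdinov et al. [5] express the local rate as a ratio of the curvatures of $v$ and $u$. Yen et al. [1] prove linear convergence, with an unspecified ratio, when $u$ is a strictly convex quadratic plus a polyhedral function and $v$ is piecewise linear. For polyhedral $v$, finite convergence results are also available [3].

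Later work goes in three directions.

- **Error bounds and Łojasiewicz inequalities.** Building on Luo and Tseng [8], Tuan [9] and Cuong, Lim and Yen [10] prove linear convergence for two particular strongly convex decompositions of an indefinite quadratic program. Le Thi, Huynh and Pham Dinh [11] obtain rates for bounded sequences when one component is strongly convex and one is smooth. Liu, Pong and Takeda [12] and Dong and Tao [13] allow both components to be nonsmooth, for variants with a proximal term. These are the closest results to ours, and all of them use strong convexity to control the step length.
- **Explicit ratios.** These are derived in [14, 15] from an assumed inequality of Polyak–Łojasiewicz type.
- **Active sets.** For proximal gradient methods, spectral rates are known under nondegeneracy; see for example [16]. Without nondegeneracy, [17] confines the iterates to a range of strata.

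In this paper we treat (2), unmodified, for all convex PLQ functions $u$ and $v$. Theorem 3.5 shows that the curvature ratio of [5] still governs the rate in the presence of constraints, kinks in both functions, and non-unique subproblem solutions. Every sequence (2) whose values have a finite limit $f^*$ satisfies

$$f(x^{t+1})-f^*\le\rho^2\,(f(x^t)-f^*)$$

once the gap is below a threshold that does not depend on the sequence. The ratio $\rho$ is computed from Hessians on cells and contains no error-bound constant. With least-norm solutions of (2), moreover, $x^t=x^*+\sum_{i=1}^k\lambda_i^tw_i$ for all large $t$, with $k\le n$ and $0<\lambda_i\le\rho$. To our knowledge, even convergence of the iterates is new in this generality.

Several ingredients have precedents. The combination of a polyhedral error bound with finitely many stationary values follows [8]. The path in Section 2 is related to the Hessian-metric flow that Niu [18] studies as a continuous-time model of the algorithm, although our path interpolates an exact step. The monotone ratios in Lemma 3.4 are familiar from nonlinear power methods [19, 20], and rescaling a trajectory to find an eigenvector is used for homogeneous gradient flows in [21].

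## 2 A CCCP Step as a Path of Minimizers

In this section we fix notation and divide the domain into cells. We then join two consecutive iterates by a path along which the decrease of $f$ can be computed.

A proper convex function $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *PLQ* if its domain is a finite union of closed polyhedra, called pieces, on each of which $\psi$ is a polynomial of degree at most two. Write $\Gamma_\psi$ for the graph of $\partial\psi$ and $|\cdot|$ for the Euclidean norm. We use five standard facts.

**(F1)** [22, 10.21, 11.14, 11.16, 12.30] A convex PLQ function $\psi$ is lower semicontinuous, continuous relative to its domain, and subdifferentiable there. It attains its infimum if that is finite. Its conjugate $\psi^*$ is PLQ, and $\Gamma_\psi$ is a finite union of polyhedra.

**(F2)** [23] If $\psi(z)\ge\psi(x)+\langle y,z-x\rangle-\epsilon$ for all $z$, that is, if $y$ is an $\epsilon$-subgradient at $x$, then some $(\tilde x,\tilde y)\in\Gamma_\psi$ has $|\tilde x-x|\le\sqrt\epsilon$ and $|\tilde y-y|\le\sqrt\epsilon$.

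**(F3)** [24] For a polyhedron $P$ and a linear map $G$ there are $\epsilon,K>0$ with the following property. If $z\in P$ and $|Gz|\le\epsilon$, then some $\bar z\in P$ has $G\bar z=0$ and $|z-\bar z|\le K|Gz|$. This is Hoffman's bound if $0\in GP$. Otherwise it is vacuous for small $\epsilon$, since $GP$ is closed.

**(F4)** [25, Chapters 6 and 7] A semialgebraic family of nonempty sets indexed by $s\in[0,1]$ has a semialgebraic selection. Such a selection is $C^1$ outside a finite set, and the preimage under it of a semialgebraic set is a finite union of points and intervals.

**(F5)** Call a set *semilinear* if it is a finite union of sets defined by finitely many strict or weak affine inequalities. Projections of semilinear sets are semilinear. Given a semilinear set $R$ and a point $a$, there is $\epsilon>0$ such that $a+h\in R\iff a+\sigma h\in R$ whenever $\sigma>0$ and $|h|,|\sigma h|<\epsilon$. Indeed, each defining affine function has the same sign at the two points.

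From now on $u$ and $v$ are convex PLQ functions and $D=\operatorname{dom}u\cap\operatorname{dom}v$.

**Steps and runs.** A *step* is a triple $(x,y,x')$ with $x,x'\in D$ and $y\in\partial v(x)\cap\partial u(x')$. Its decrease is

$$\Delta=f(x)-f(x')=\big[u(x)-u(x')-\langle y,x-x'\rangle\big]+\big[v(x')-v(x)-\langle y,x'-x\rangle\big], \tag{3}$$

and both brackets are nonnegative. By (F1), the set of steps and the set $X^*$ of stationary points are finite unions of polyhedra.

A *run* is a sequence in $D$ that satisfies (2). It is *anchored* at $q\in\mathbb R^n$ if $x^{t+1}$ is always the point of $S(y^t)$ nearest to $q$. The least-norm rule is the case $q=0$, and a run whose subproblems have unique solutions is automatically anchored. The choice of $y^t$ is never restricted.

If $v$ is finite and $f$ is bounded below, then each subproblem is bounded below. By (F1), iteration (2) is then well defined from every feasible point.

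**Cells.** Fix finitely many affine functions that define the pieces of $u$ and $v$. Group the points of $D$ according to the signs $(+,0,-)$ of these functions, and call the groups *cells*. A cell $C$ is convex and relatively open, and its closure lies in one piece of $u$ and one piece of $v$.

Let $L_C$ be the subspace parallel to $C$, and let $u_C,v_C$ be the quadratic polynomials on $\operatorname{aff}C$ that agree with $u,v$ on $C$. Their Hessians $U_C,V_C$ are positive semidefinite operators on $L_C$. Since $C$ is relatively open,

$$x\in C,\ \ y\in\partial u(x),\ \ d\in L_C\quad\Longrightarrow\quad\langle y,d\rangle=\langle\nabla u_C(x),d\rangle, \tag{4}$$

and likewise for $v$.

We call $\lambda$ an *eigenvalue of $C$* if $V_Cw=\lambda U_Cw$ for some $w\in L_C$ with $U_Cw\neq0$. Two positive semidefinite forms can be diagonalized simultaneously. So there are affine coordinates $\xi_i$ on $\operatorname{aff}C$ in which the Hessians are $\operatorname{diag}(\alpha_i)$ and $\operatorname{diag}(\beta_i)$, with $\alpha_i,\beta_i\in[0,1]$. After a shift of the origin,

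$$f=c_C+\tfrac12\sum_i(\alpha_i-\beta_i)\xi_i^2+\sum_i\gamma_i\xi_i\ \text{ on }C,\qquad\gamma_i=0\text{ whenever }\alpha_i\ne\beta_i. \tag{5}$$

The eigenvalues of $C$ are the ratios $\beta_i/\alpha_i$ with $\alpha_i>0$. There are finitely many, so we can fix

$$\rho\in(0,1)\ \text{ such that no cell has an eigenvalue in }(\rho,1). \tag{6}$$

Eigenvalues equal to or larger than $1$ are allowed.

**The path.** Given a step $(x,y,x')$, define on $D$ the convex functions

$$F_s(z)=s\,u(z)+(1-s)\,v(z)-\langle y,z\rangle=F_0(z)+sf(z),\qquad 0\le s\le1 .$$

The point $x$ minimizes $F_0$, and $x'$ minimizes $F_1$. Each $F_s$ is therefore bounded below, and has a minimizer by (F1).

By (F4) we can choose minimizers $z(s)$, with $z(0)=x$ and $z(1)=x'$, and cut $[0,1]$ at finitely many points so that on each remaining open interval $z$ is $C^1$ and stays in one cell. The path may jump at the cut points.

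Put $\varphi(s)=f(z(s))$. Adding the inequalities $F_s(z(s))\le F_s(z(s'))$ and $F_{s'}(z(s'))\le F_{s'}(z(s))$ shows that $\varphi$ is nonincreasing on all of $[0,1]$.

On an open interval spent in a cell $C$, we have $\partial_iF_s(z(s))=0$, where $\partial_i=\partial/\partial\xi_i$. Differentiating in $s$ gives

$$m_i(s)\,\xi_i'(s)+\partial_if=0,\qquad m_i(s)=s\alpha_i+(1-s)\beta_i\in[0,1].$$

In particular $\partial_if=0$ when $m_i(s)=0$. Hence

$$-\varphi'(s)=\sum_{i:\,m_i(s)>0}\frac{(\partial_if)^2}{m_i(s)}\ \ge\ \sum_i(\partial_if)^2,\qquad\text{where }\partial_if=(\alpha_i-\beta_i)\xi_i+\gamma_i. \tag{7}$$

A step may cross many cells, but (7) involves only one cell at a time. The next section integrates it.

## 3 Convergence Theorem

**Lemma 3.1.** *There are a finite set $Z\subset\mathbb R$ and constants $\kappa,\delta>0$ such that every step $(x,y,x')$ satisfies:*

*(a) $\Delta\ge\frac\kappa2\min\{1,\operatorname{dist}(f(x),Z)\}$;*

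*(b) if $c\in Z$ and $c\le f(x)\le c+\delta$, then $f(x')-c\le\rho^2(f(x)-c)$.*

*Proof.* Call a cell *tilted* if some $\gamma_i$ in (5) is nonzero, and let $Z=\{c_C: C\text{ is not tilted}\}$. Choose $\kappa\in(0,1]$ no larger than any nonzero $\gamma_i^2$ or $|\alpha_i-\beta_i|$ of any cell, and no larger than the distance between any two distinct elements of $Z$. By (5) and (7),

$$-\varphi'\ge\kappa\ \text{ in a tilted cell},\qquad-\varphi'\ge2\kappa\,|\varphi-c_C|\ \text{ in any other cell }C. \tag{8}$$

(a) The function $\omega=\min\{1,\operatorname{dist}(\cdot,Z)\}$ is 1-Lipschitz, and $|\varphi(s)-f(x)|\le\Delta$. Since $\varphi$ is monotone, (8) gives

$$\Delta\ge\int_0^1-\varphi'(s)\,ds\ge\kappa\,\big(\omega(f(x))-\Delta\big).$$

This proves (a), because $\kappa\le1$.

(b) Put $\tau=\rho/(1-\rho)$ and $\delta=\frac12\min\{\kappa,\kappa^2\tau\}$. We may assume $f(x')>c$, so that $c<\varphi\le c+\delta$ on $[0,1]$. We claim that, away from the cut points,

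$$-\varphi'(s)\ge\frac{2(\varphi(s)-c)}{s+\tau}. \tag{9}$$

If the current cell $C$ is tilted, or is not tilted and has $c_C\ne c$, then (8) gives $-\varphi'\ge\kappa^2\ge2\delta/\tau$. This implies (9).

Otherwise $C$ is not tilted and $c_C=c$. For each $i$ with $\alpha_i>\beta_i$, condition (6) gives $\beta_i/\alpha_i\le\rho$. Thus

$$0<m_i(s)=\beta_i+s(\alpha_i-\beta_i)\le(\alpha_i-\beta_i)(s+\tau).$$

Keeping only these indices in (7), we get

$$-\varphi'(s)\ge\frac1{s+\tau}\sum_{\alpha_i>\beta_i}(\alpha_i-\beta_i)\xi_i^2\ge\frac{2(\varphi(s)-c)}{s+\tau}.$$

This proves (9). So $(s+\tau)^2(\varphi(s)-c)$ is nonincreasing between cut points. Its jumps are downward, because $\varphi$ is nonincreasing. Comparing $s=0$ with $s=1$, and using $\tau/(1+\tau)=\rho$, gives (b). □

Consider a run with $f^*=\lim f(x^t)>-\infty$. Put $e_t=f(x^t)-f^*$ and $\Delta_t=e_t-e_{t+1}$. Since $\Delta_t\to0$, part (a) gives $f^*\in Z$. Part (b) then gives

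$$e_{t+1}\le\rho^2e_t\quad\text{whenever }e_t\le\delta. \tag{10}$$

Without strong convexity, a small decrease does not force a short step. The next lemma shows that a short step is nevertheless always available.

**Lemma 3.2.** *There are $\delta_1,K>0$ such that for every step $(x,y,x')$ with $\Delta\le\delta_1$:*

*(a) some $\bar x\in X^*$ has $|x-\bar x|\le K\sqrt\Delta$ and $|f(x)-f(\bar x)|\le K\Delta$;*

*(b) $\operatorname{dist}(x,S(y))\le K\sqrt\Delta$.*

*Proof.* By (3), $y$ is a $\Delta$-subgradient of $u$ at $x$ and of $v$ at $x'$. Applying (F2) gives $(\tilde x,\tilde y)\in\Gamma_u$ near $(x,y)$ and $(\tilde x',\tilde y')\in\Gamma_v$ near $(x',y)$. From fixed finite decompositions of the two graphs, choose polyhedra

$$(x,y)\in P_1\subset\Gamma_v,\quad(x',y)\in P_2\subset\Gamma_u,\quad(\tilde x,\tilde y)\in P_3\subset\Gamma_u,\quad(\tilde x',\tilde y')\in P_4\subset\Gamma_v .$$

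Let $Q$ be the intersection of all pieces of $u^*$ that contain $y$. Apply (F3) to the polyhedron $(P_1\cap(\mathbb R^n\times Q))\times P_2\times P_3\times P_4$ and the linear map

$$(x_j,y_j)_{j=1}^4\mapsto(x_1-x_3,\ x_2-x_4,\ y_1-y_2,\ y_1-y_3,\ y_1-y_4).$$

At our four points, the value of this map has norm at most $2\sqrt\Delta$. Only finitely many polyhedra can occur, so the constants in (F3) are uniform. For small $\delta_1$ we obtain $\bar x,\bar x'$ and $\bar y\in Q$ with

$$(\bar x,\bar y)\in P_1\cap P_3,\qquad(\bar x',\bar y)\in P_2\cap P_4,\qquad|x-\bar x|,\ |y-\bar y|\le K_0\sqrt\Delta .$$

Put $\eta=y-\bar y$.

(a) The point $\bar x$ is stationary. By the subgradient inequalities, both $u(x)-u(\bar x)$ and $v(x)-v(\bar x)$ lie between $\langle\bar y,x-\bar x\rangle$ and $\langle y,x-\bar x\rangle+\Delta$. Hence $|f(x)-f(\bar x)|\le(K_0^2+1)\Delta$.

(b) For $s\in(0,1]$, the points $(\bar x+s(x-\bar x),\bar y+s\eta)\in P_1$ and $(\bar x',\bar y)\in P_4$ lie in $\Gamma_v$. Use monotonicity of $\partial v$, divide by $s$, and let $s\to0$. This gives $\langle\bar x',\eta\rangle\le\langle\bar x,\eta\rangle$.

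Let $P$ be any piece of $u^*$ containing $y$, and let $\pi$ be its polynomial. Then $\bar y\in Q\subset P$. Convexity of $P_2$ gives $\bar x'+s(x'-\bar x')\in\partial u^*(\bar y+s\eta)$, so

$$\pi(\bar y+s\eta)-\pi(\bar y)\le s\,\langle\bar x'+s(x'-\bar x'),\eta\rangle .$$

Therefore $\langle\nabla\pi(\bar y),\eta\rangle\le\langle\bar x',\eta\rangle\le\langle\bar x,\eta\rangle$.

On the other hand, $\bar x\in\partial u^*(\bar y)$ gives $\langle\nabla\pi(\bar y)-\bar x,\zeta-\bar y\rangle\ge0$ for all $\zeta\in P$. Subtracting the previous inequality yields $\langle\nabla\pi(\bar y)-\bar x,\zeta-y\rangle\ge0$. If $M$ bounds the Hessian norms of the polynomials of all pieces of $u^*$, then

$$\langle\nabla\pi(y)-\bar x,\zeta-y\rangle\ge-M|\eta|\,|\zeta-y|\qquad(\zeta\in P).$$

Every segment from $y$ in $\operatorname{dom}u^*$ begins inside some such piece $P$. So the convex function

$$\zeta\mapsto u^*(\zeta)-\langle\bar x,\zeta\rangle+M|\eta|\,|\zeta-y|$$

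has nonnegative directional derivatives at $y$, and is minimized there. By the subdifferential sum rule, $\bar x$ is within $M|\eta|$ of $\partial u^*(y)=S(y)$. Thus $\operatorname{dist}(x,S(y))\le(1+M)K_0\sqrt\Delta$. □

We now look at a run near a point $p\in D$. Write $h^t=x^t-p$. If $x^t$ lies in a cell $C$ whose closure contains $p$, then $h^t\in L_C$, and we put

$$A_t=\langle U_Ch^t,h^t\rangle\ge0,\qquad B_t=\langle V_Ch^t,h^t\rangle\ge0 .$$

**Lemma 3.3.** *For each $p\in D$ there is $r>0$ with the following property. If four consecutive iterates $x^{t-1},\dots,x^{t+2}$ of a run lie within distance $r$ of $p$, then*

$$2\big(f(x^j)-f(p)\big)=A_j-B_j\ \ (j=t,t+1),\qquad B_t^2\le A_tA_{t+1},\qquad A_{t+1}^2\le B_tB_{t+1}. \tag{11}$$

*Proof.* Take $r$ so small that every cell meeting the ball has $p$ in its closure. For an iterate in the ball and $s\in[0,1]$,

$$u(p+sh^j)=u(p)+s\,u'(p;h^j)+\tfrac{s^2}2A_j,\qquad v(p+sh^j)=v(p)+s\,v'(p;h^j)+\tfrac{s^2}2B_j .$$

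Write the set of steps as a finite union of polyhedra. Their projections onto $(x,x')$ are closed. After shrinking $r$, any of these polyhedra that contains a step with both ends in the ball therefore also contains a step $(p,\bar y,p)$.

Apply this to $(x^j,y^j,x^{j+1})$ for $j\in\{t-1,t,t+1\}$, and put $\eta=y^j-\bar y$. Both $\bar y$ and $\eta$ depend on $j$. By convexity of the polyhedron,

$$\bar y+s\eta\in\partial v(p+sh^j)\cap\partial u(p+sh^{j+1})\qquad(0\le s\le1).$$

For $0<s<1$, pairing this subgradient with $h^j$ or $h^{j+1}$ gives the $s$-derivative of the corresponding expansion above. Comparing coefficients,

$$v'(p;h^j)=\langle\bar y,h^j\rangle,\quad B_j=\langle\eta,h^j\rangle,\quad u'(p;h^{j+1})=\langle\bar y,h^{j+1}\rangle,\quad A_{j+1}=\langle\eta,h^{j+1}\rangle .$$

Since $\bar y\in\partial u(p)\cap\partial v(p)$, it follows that $u'(p;h^j)\ge v'(p;h^j)$ and $u'(p;h^{j+1})\le v'(p;h^{j+1})$. Each of $x^t,x^{t+1}$ ends one of our three steps and begins another. Hence $u'(p;\cdot)$ and $v'(p;\cdot)$ agree at $h^t$ and at $h^{t+1}$, which proves the equalities in (11).

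Now take $j=t$. Both directional derivatives equal $\langle\bar y,\cdot\rangle$ at $h^t$ and $h^{t+1}$. Apply the subgradient inequality for $u$ from $p+sh^{t+1}$ to $p+\sigma h^t$, and for $v$ from $p+sh^t$ to $p+\sigma h^{t+1}$. The terms in $\bar y$ cancel, leaving

$$\sigma^2A_t+s^2A_{t+1}\ge2\sigma sB_t,\qquad\sigma^2B_{t+1}+s^2B_t\ge2\sigma sA_{t+1}.$$

These hold for $\sigma,s\in[0,1]$, and so by homogeneity for all $\sigma,s\ge0$. They imply the two inequalities in (11). □

The last lemma proves convergence of anchored runs. It also shows that the rescaled error is again an anchored run, so the lemma can be applied repeatedly.

**Lemma 3.4.** *An anchored run with values bounded below converges to a stationary point $p$. If it is not eventually constant, there are $\lambda\in(0,1)$ and $\theta>0$ such that $g^t=\theta\lambda^{-t}(x^t-p)$ has a nonzero limit, and a tail of $(g^t)$ is an anchored run with bounded values for another pair of convex PLQ functions.*

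*Proof.* Let $q$ be the anchor.

*Step 1: the run is bounded and its step lengths tend to zero.* By (10) and Lemma 3.2(b), for large $t$ there is $z^t\in S(y^t)$ with $|z^t-x^t|\le\epsilon_t:=K\sqrt{\Delta_t}$, and $\sum\epsilon_t<\infty$. Since $x^{t+1}$ is the projection of $q$ onto $S(y^t)$,

$$|x^{t+1}-q|^2+|z^t-x^{t+1}|^2\le|z^t-q|^2\le(|x^t-q|+\epsilon_t)^2 .$$

Thus $|x^{t+1}-q|\le|x^t-q|+\epsilon_t$, so $|x^t-q|$ converges. The same display then gives $z^t-x^{t+1}\to0$, and hence $x^{t+1}-x^t\to0$.

*Step 2: the run converges.* Let $p$ be a cluster point. Then $f(p)=f^*$ by (F1), and $p$ lies in the closed set $X^*$ by Lemma 3.2(a).

Suppose $x^{t+1}\in C$ and $d\in\ker U_C$. By (4), $u-\langle y^t,\cdot\rangle$ is constant on a short segment $x^{t+1}\pm sd$. That segment lies in $S(y^t)$, so the anchoring rule gives

$$x^{t+1}\in E_C:=\{x\in\operatorname{aff}C:\ x-q\perp\ker U_C\}. \tag{12}$$

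Shrink the radius $r$ of Lemma 3.3 so that the ball meets only those affine sets $E_C$ that contain $p$. For an iterate $x^t\in C$ in the ball, other than the first iterate, we then have $h^t\in L_C\cap(\ker U_C)^\perp$. So there are constants $0<m\le m'$ with

$$m|h^t|^2\le A_t\le m'|h^t|^2. \tag{13}$$

Whenever Lemma 3.3 applies, $f(x^j)\ge f(p)$ gives $B_j\le A_j$ for $j=t,t+1$. The last inequality of (11) then yields

$$A_{t+1}\le B_t\le A_t. \tag{14}$$

Choose $T$ such that all steps from time $T-1$ on are shorter than $r/4$, and $m'|h^T|^2\le m(r/4)^2$. Suppose $t\ge T$, $|h^t|\le r/4$ and $A_t\le A_T$. Then Lemma 3.3 applies at $t$, and (13) and (14) give the same two bounds at $t+1$.

By induction, (11), (13) and (14) hold for all $t\ge T$. The sequence $A_t$ is nonincreasing and has a subsequence tending to zero. Hence $x^t\to p$.

*Step 3: the run has an exact rate.* Suppose the run is not eventually constant. By (13) and (14), $A_t,B_t>0$ for all $t\ge T$. By (11),

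$$\frac{B_t}{A_t}\le\frac{A_{t+1}}{B_t}\le\frac{B_{t+1}}{A_{t+1}}\le1 .$$

These ratios increase to a common limit $\lambda\in(0,1]$.

From (11) we also have $2B_t\le A_t+A_{t+1}$, so $A_t-A_{t+1}\le2(A_t-B_t)=4e_t$. Summing and using (10), we get for large $t$

$$A_t\le\frac{4e_t}{1-\rho^2}=\frac{2(A_t-B_t)}{1-\rho^2}.$$

Hence $\lambda<1$. Since $A_{t+1}/A_t$ increases to $\lambda^2$, (13) gives

$$|h^t|=O(\lambda^t),\qquad|h^t|^{1/t}\to\lambda<1. \tag{15}$$

*Step 4: rescaling.* Let $R$ be the set of pairs $(x,x')$ such that, for some $y$, the triple $(x,y,x')$ is a step and $x'$ is the point of $S(y)$ nearest to $q$.

We claim that $R$ is semilinear. Fix affine functions defining the polyhedra of $\Gamma_u$. The cone of feasible directions of $S(y)$ at $x'$ is

$$\{d:(x'+sd,y)\in\Gamma_u\text{ for all small }s>0\}.$$

It is a finite union of polyhedral cones, determined by the signs of those affine functions at $(x',y)$. Its polar is thus one of finitely many polyhedral cones, determined by the same signs. The nearest-point condition says that $q-x'$ lies in this polar. Projecting out $y$ proves the claim.

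By (15), $g^t=\theta\lambda^{-t}h^t$ is uniformly small if $\theta$ is small. Also $(g^t,\lambda g^{t+1})=\theta\lambda^{-t}(h^t,h^{t+1})$. Applying (F5) at $(p,p)$, we obtain

$$(p+g^t,\ p+\lambda g^{t+1})\in R\qquad\text{for all large }t.$$

Define the convex PLQ functions $\hat u(g)=u(p+\lambda g)/\lambda$ and $\hat v(g)=v(p+g)$. They satisfy $\partial\hat u(g)=\partial u(p+\lambda g)$ and $\partial\hat v(g)=\partial v(p+g)$. So a tail of $(g^t)$ is a run for $(\hat u,\hat v)$, anchored at $(q-p)/\lambda$. It is bounded, and hence so are its values.

Steps 1–3 apply to this new run, so it converges. Suppose its limit were zero. Since $g^t\neq0$ for $t\ge T$, it would not be eventually constant, and (15) for the new run would give $\lim|g^t|^{1/t}<1$. But (15) for the original run gives $|g^t|^{1/t}\to1$. So the limit is nonzero. □

We can now state the main theorem.

**Theorem 3.5.** *Let $u,v$ be convex PLQ functions on $\mathbb R^n$, and let $\rho\in(0,1)$ be any number such that no cell has an eigenvalue in $(\rho,1)$. There is $\delta>0$ such that the following holds for every run of CCCP (2) with $f^*=\lim f(x^t)>-\infty$.*

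*(a) The limit $f^*$ is the value of $f$ at a stationary point, and*

$$f(x^{t+1})-f^*\le\rho^2\,(f(x^t)-f^*)\qquad\text{whenever }f(x^t)-f^*\le\delta .$$

*(b) $\operatorname{dist}(x^t,X^*)=O(\rho^t)$. If $x^{t+1}$ is always the solution of (2) nearest to $x^t$, then $|x^t-x^*|=O(\rho^t)$ for some $x^*\in X^*$.*

*(c) Suppose the run is anchored, as is the case when least-norm solutions are used or the solutions are unique. Then there are $x^*\in X^*$, a cell $C$, an integer $0\le k\le n$, numbers $\rho\ge\lambda_1>\dots>\lambda_k>0$, and vectors $w_i\in L_C$ with $V_Cw_i=\lambda_iU_Cw_i\ne0$, such that for all large $t$,*

$$x^t=x^*+\sum_{i=1}^k\lambda_i^t\,w_i\in C,\qquad f(x^t)-f^*=\frac12\sum_{i=1}^k(1-\lambda_i)\langle U_Cw_i,w_i\rangle\,\lambda_i^{2t}. \tag{16}$$

*In particular, either the run is eventually constant, or $|x^{t+1}-x^*|/|x^t-x^*|\to\lambda_1$.*

*Proof.* (a) The inequality is (10). By Lemma 3.2(a), $f^*$ is a limit of stationary values. Lemma 3.1(a), applied to steps $(\bar x,\bar y,\bar x)$, shows that all stationary values lie in the finite set $Z$. So $f^*$ is one of them.

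(b) By (10), $\sqrt{\Delta_t}=O(\rho^t)$. The first claim follows from Lemma 3.2(a). Under the nearest-solution rule, Lemma 3.2(b) gives $|x^{t+1}-x^t|=O(\rho^t)$. Summing proves the second claim, since $X^*$ is closed.

(c) Put $g_0^t=x^t$ and $p_0=x^*=\lim x^t$. As long as $g_{k-1}^t$ is not eventually constant, Lemma 3.4 produces an anchored run

$$g_k^t=\theta_k\mu_k^{-t}(g_{k-1}^t-p_{k-1}),\qquad\mu_k\in(0,1),$$

defined for large $t$ and with limit $p_k\ne0$. Set $\lambda_k=\mu_1\cdots\mu_k$ and $w_k=p_k/(\theta_1\cdots\theta_k)$. By induction,

$$x^t=x^*+\sum_{i=1}^k\lambda_i^tw_i+\lambda_k^t\,\frac{g_k^t-p_k}{\theta_1\cdots\theta_k}. \tag{17}$$

The last term is $o(\lambda_k^t)$.

We show that $k\le n$. Choose cells $C,C'$ with $x^t\in C$ and $x^{t+1}\in C'$ for infinitely many $t$. At those times, by (12) and (4), the pair $(x,x')=(x^t,x^{t+1})$ satisfies the affine equations

$$x\in\operatorname{aff}C,\qquad x'\in E_{C'},\qquad\langle\nabla v_C(x)-\nabla u_{C'}(x'),d\rangle=0\quad(d\in L_C\cap L_{C'}).$$

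Suppose an affine function vanishes at $(x^t,x^{t+1})$ for infinitely many $t$. Substitute (17) and take limits along those times, after dividing in turn by $1,\lambda_1^t,\dots,\lambda_k^t$. This shows that its linear part vanishes at each $(w_i,\lambda_iw_i)$. Consequently

$$w_i\in L_C\cap L_{C'}\cap(\ker U_{C'})^\perp,\qquad\langle V_Cw_i,d\rangle=\lambda_i\langle U_{C'}w_i,d\rangle\quad(d\in L_C\cap L_{C'}). \tag{18}$$

The first relation and $w_i\neq0$ give $\langle U_{C'}w_i,w_i\rangle>0$. The second, with $d=w_j$ and by symmetry, gives $(\lambda_i-\lambda_j)\langle U_{C'}w_i,w_j\rangle=0$. So the $w_i$ are $U_{C'}$-orthogonal and linearly independent, and $k\le n$.

The construction therefore stops at some $k\le n$, with $g_k^t$ eventually constant. For this $k$, the last term of (17) vanishes for large $t$. Every affine function of $x^t$ is then a linear combination of $1,\lambda_1^t,\dots,\lambda_k^t$, so its sign is eventually constant. Hence the run stays in one cell, and $C=C'$.

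Now (18) says that $V_Cw_i=\lambda_iU_Cw_i\neq0$, and (6) gives $\lambda_1\le\rho$. The formula for $f(x^t)$ follows from the equality in (11) and the $U_C$-orthogonality of the $w_i$. □

**Consequences.** In the setting of [1, Theorem 3.3], the subproblems have unique solutions and every $V_C$ is zero. Part (c) then gives $k=0$: the iterates are eventually constant for every choice of subgradients. This agrees with the polyhedral theory of [3].

An example outside that setting is the SVM with truncated squared hinge loss. With $\ell_i(x)=(1-\langle a_i,x\rangle)_+^2$ and $\nu,b>0$, take

$$u(x)=\tfrac12|x|^2+\tfrac\nu2\sum_i\ell_i(x),\qquad v(x)=\tfrac\nu2\sum_i(\ell_i(x)-b)_+ .$$

On every cell, $U_C-V_C\succeq I$ and $V_C\preceq\beta I$, where $\beta=\nu\|\sum_ia_ia_i^T\|$. For nonzero data, the theorem thus holds with $\rho=\beta/(1+\beta)$, although $f$ is nonconvex and nonsmooth.

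The theorem also removes strict convexity from the result on alternating minimization in [1, Lemma 3.1(b)]. Let

$$F(x,z)=\psi_1(x)+\psi_2(z)-\langle Gx,z\rangle$$

be bounded below, with $\psi_1,\psi_2$ convex PLQ. Starting from $x^0\in\operatorname{dom}\psi_1$, let $z^t$ and $x^{t+1}$ be the least-norm minimizers of $F(x^t,\cdot)$ and $F(\cdot,z^t)$. Then $(x^t)$ is an anchored run for $u=\psi_1$ and $v=\psi_2^*\circ G$, with $y^t=G^Tz^t$ and $f(x^t)=F(x^t,z^t)$. The same holds symmetrically for $(z^t)$. Both sequences therefore converge linearly. Their limit is stationary for $F$, because the subdifferential graphs are closed.

**Sharpness and limits.**

- The factor $\rho^2$ is attained at every step by $u=x^2/2$ and $v=\rho x^2/2$.
- All $n$ terms of (16) can occur. Take $u=|x|^2/2$ and $v=\sum\lambda_ix_i^2/2$ with distinct $\lambda_i\in(0,1)$.
- Convergence of the iterates needs some rule for ties, since every sequence is a run when $u=v=0$.
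- A single curved constraint can destroy linear convergence. Let $u=|x|^2/2$ on the unit disk centered at $(0,1)$, and let $v=x_1^2/2$. For $x_1^0\neq0$ we get $(x_1^{t+1})^{-2}=(x_1^t)^{-2}+1$, so $|x_1^t|\sim t^{-1/2}$.
- The statement on alternating minimization fails for three blocks. Powell's cycling example [26] consists of separable convex PLQ terms and bilinear couplings.
- The threshold $\delta$ depends on the problem and on $\rho$, and we give no bound on the time from which (16) holds.

## References

[1] I. E.-H. Yen, N. Peng, P.-W. Wang and S.-D. Lin. On convergence rate of concave-convex procedure. NIPS Workshop on Optimization for Machine Learning, 2012.

[2] A. L. Yuille and A. Rangarajan. The concave-convex procedure. Neural Computation, 15:915–936, 2003.

[3] T. Pham Dinh and H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. Acta Mathematica Vietnamica, 22:289–355, 1997.

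[4] B. Sriperumbudur and G. Lanckriet. On the convergence of the concave-convex procedure. NIPS, 2009.

[5] R. Salakhutdinov, S. Roweis and Z. Ghahramani. On the convergence of bound optimization algorithms. UAI, 2003.

[6] R. Collobert, F. Sinz, J. Weston and L. Bottou. Trading convexity for scalability. ICML, 2006.

[7] C.-N. J. Yu and T. Joachims. Learning structural SVMs with latent variables. ICML, 2009.

[8] Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM Journal on Optimization, 2, 1992.

[9] H. N. Tuan. Linear convergence of a type of iterative sequences in nonconvex quadratic programming. Journal of Mathematical Analysis and Applications, 423, 2015.

[10] T. H. Cuong, Y. Lim and N. D. Yen. Convergence of a solution algorithm in indefinite quadratic programming. arXiv:1810.02044.

[11] H. A. Le Thi, V. N. Huynh and T. Pham Dinh. Convergence analysis of difference-of-convex algorithm with subanalytic data. Journal of Optimization Theory and Applications, 179:103–126, 2018.

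[12] T. Liu, T. K. Pong and A. Takeda. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. arXiv:1804.07213.

[13] H. Dong and M. Tao. On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming. Journal of Optimization Theory and Applications, 2021.

[14] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566.

[15] O. Faust, H. Fawzi and J. Saunderson. A Bregman divergence view on the difference-of-convex algorithm. AISTATS, 2023.

[16] S. Tao, D. Boley and S. Zhang. Local linear convergence of ISTA and FISTA on the LASSO problem. arXiv:1501.02888.

[17] J. Fadili, J. Malick and G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. arXiv:1707.03194.

[18] Y.-S. Niu. Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926.

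[19] D. W. Boyd. The power method for $\ell^p$ norms. Linear Algebra and its Applications, 9, 1974.

[20] M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. NIPS, 2010.

[21] L. Bungert and M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. arXiv:1906.09856.

[22] R. T. Rockafellar and R. J.-B. Wets. Variational Analysis. Springer, 1998.

[23] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. Proceedings of the AMS, 16:605–611, 1965.

[24] A. J. Hoffman. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards, 49:263–265, 1952.

[25] L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

[26] M. J. D. Powell. On search directions for minimization algorithms. Mathematical Programming, 4:193–201, 1973.
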